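# Learning Linear Attention in Polynomial Time Requires Many Extra Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Yau et al. showed that one layer of multi-head linear attention in dimension $d$ is learnable in polynomial time under every data distribution. Their learner may return $d^2$ heads, however few heads generated the data. We prove that this overparameterization is computationally necessary. Assume that $k$-Clique has no randomized fixed-parameter algorithm. Then, for every $\eta>0$, no polynomial-time algorithm learns a $d$-head teacher using $d^{2-\eta}$ heads, even with noiseless labels, bounded inputs and bounded teacher weights. More generally, an $H$-head teacher with $s$ outputs cannot be learned using $d^{-\eta}\min\{sd,\sqrt H\,d^{3/2}\}$ heads, while $sd$ heads always suffice. The exponent is optimal whenever $H\ge s^2/d$, which includes one-head teachers with up to $\sqrt d$ outputs. The lower bound also applies to training softmax attention with polynomially bounded weights.

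## 1 Introduction

A neural network is often easier to train when it is much larger than the network that generated its data. Attention gives an unusually clean example. Yau et al. (2025) observed that multi-head linear attention (MHLA) is a linear function of cubic features of its input. With $d^2$ heads the coefficients are unconstrained, so training becomes least squares. They also found that extra heads help gradient methods, even on data generated by a single head.

Their result shows that extra heads are sufficient for efficient learning. A better algorithm might still need only $2H$ or $H\log d$ heads to learn an $H$-head teacher. This leads to our question.

*How many heads does a polynomial-time learner need in order to learn a teacher that has few?*

We show that the answer can be almost as many as are needed to express every linear attention layer. The obstacle is computational: on our hard distributions the teacher has zero error, and polynomially many samples reveal the whole distribution.

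With one output and a fixed query, minimizing the number of heads is essentially rank minimization for a $d\times d$ matrix. That connection cannot give a lower bound above $d$. Going further raises two difficulties specific to attention.

First, every example reveals all output coordinates. A dataset therefore cannot impose a linear relation between unknown coefficients of different outputs. Second, a layer sees its context only through a symmetric Gram matrix, so a head may exchange the roles of keys and values. The number of heads is then no longer the rank of one fixed matrix.

We overcome both difficulties with a public dictionary of random heads. The teacher uses a few dictionary entries. Any solution that can be found efficiently must use many entries, in a linearly independent way. Such a solution determines so many random numbers that a narrow network cannot represent it.

In summary:

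- We prove that learning an $H$-head teacher with $s$ outputs in polynomial time requires nearly $\min\{sd,\sqrt H\,d^{3/2}\}$ heads (Theorem 2.4).
- Consequently, the exponent in the $d^2$-head guarantee of Yau et al. is optimal already for $d$-head teachers. A one-head teacher forces nearly $d^{3/2}$ heads.
- We extend the lower bound to softmax attention with bounded weights (Corollary 3.1).

## 2 Technical Overview

**Definition 2.1 (Multi-head linear attention).** Let $\Theta=\{(V_h,Q_h)\}_{h\in[H]}$, with $V_h\in\mathbb R^{s\times d}$ and $Q_h\in\mathbb R^{d\times d}$. For $Z\in\mathbb R^{d\times n}$ with last column $z_n$, define
$$\mathrm{MHLA}_\Theta(Z)=\sum_{h\in[H]}V_hZZ^\top Q_hz_n\in\mathbb R^s .$$

Yau et al. state their theorem for $s=d$ and run their overparameterization experiments with $s=1$. We let $s=s(d)\in[d]$ and $H=H(d)\in[d^2]$ be any functions computable in time $\mathrm{poly}(d)$.

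**Definition 2.2 (Learning with $H'$ heads).** An *$(s,H)$-task* is a distribution on pairs $(Z,y)$ with $Z\in[-1,1]^{d\times n}$, $n\le d$, and $y=\mathrm{MHLA}_{\Theta^*}(Z)$. The teacher $\Theta^*$ has at most $H$ heads, and its weights lie in $[-1,1]$.

A randomized algorithm *learns with $H'$ heads* if, on every such task, given $\epsilon$ and independent examples, it returns rational parameters $\Theta$ with at most $H'(d)$ heads such that
$$\mathbb E\,\|\mathrm{MHLA}_\Theta(Z)-y\|^2\le\epsilon$$
with probability at least $2/3$. It is *efficient* if its running time is polynomial in $d$, $1/\epsilon$ and the bit length of an example. The weights of $\Theta$ may be arbitrarily large.

### 2.1 The number of heads needed for efficient learning

The upper bound is the linearization of Yau et al., stated for $s$ outputs.

**Proposition 2.3.** *There is an efficient learner with $sd$ heads.*

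*Proof.* Output $a$ is a linear function of the features $(ZZ^\top)_{jm}(z_n)_l$. The features and the teacher's coefficients are polynomially bounded. Projected online gradient descent with averaging (Zinkevich, 2003) therefore finds coefficients $C[a,j,m,l]$ of risk at most $\epsilon$ in polynomial time. The heads $V_{a,j}=e_ae_j^\top$ and $Q_{a,j}=C[a,j,\cdot,\cdot]$ realize these coefficients. ∎

The lower bound uses the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$. It follows from the randomized Exponential Time Hypothesis (Chen et al., 2006).

**Hypothesis.** No bounded-error randomized algorithm decides whether a $q$-vertex graph has a $k$-clique in time $f(k)q^{O(1)}$, for any computable $f$.

**Theorem 2.4 (Extra heads are necessary).** *Assume the Hypothesis. For all functions $s,H$ as above and every $\eta>0$, no efficient algorithm learns $(s,H)$-tasks with*
$$H'=d^{-\eta}\min\{sd,\ \sqrt H\,d^{3/2}\}\tag{1}$$
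*heads. This holds already for $\epsilon=d^{-160}$, and for uniform distributions on at most $d^3$ examples that are given to the learner in full.*

The main cases are as follows.

| Outputs | Teacher heads | Not enough heads | Enough heads |
|---|---|---|---|
| $d$ | $d$ | $d^{2-\eta}$ | $d^2$ |
| $1$ | $1$ | $d^{1-\eta}$ | $d$ |
| $s\le\sqrt d$ | $1$ | $sd^{1-\eta}$ | $sd$ |
| $d$ | $1$ | $d^{3/2-\eta}$ | $d^2$ |

### 2.2 The reduction

The reduction starts from a gap version of sparse linear equations. We need a specific quantitative form of this auxiliary fact, so Appendix B proves it in full.

**Lemma 2.5 (Sparse systems).** *Fix an integer $\alpha\ge1$. There are computable functions $\kappa(k),q_0(k)$ and a randomized algorithm with the following property. Its input is $k\ge2$, a graph on $q\ge q_0(k)$ vertices, and an integer $1\le r\le q^\alpha$. In time $\mathrm{poly}(rq)$ it outputs a rational matrix $M\in[-1,1]^{N\times N}$ and a vector $b\in\{0,1\}^N$, where $N=rq^7$, such that:*

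*(a) If the graph has a $k$-clique, then $Mx=b$ for some $x$ with $\|x\|_0\le\kappa(k)$ and $\|x\|_\infty\le\kappa(k)$.*

*(b) Otherwise, with probability at least $0.97$, every $x$ with $\|x\|_0\le r$ satisfies $\|Mx-b\|_\infty>N^{-2}$.*

> **Algorithm 1: Deciding $k$-Clique with a narrow learner**
>
> 1. Build the system $Mx=b$ of Lemma 2.5.
> 2. Form $t\le H$ groups of $u$ outputs. For every group $g$ and unknown $i$, draw a random dictionary head indexed by $(g,i)$.
> 3. Build examples forcing the learned function to be a combination of dictionary heads whose coefficients solve the system.
> 4. Run the learner. Accept if it returns at most $H'$ heads with error at most $d^{-160}$.

**Proof Idea.** If there is a clique, each group needs only $\kappa$ dictionary heads. Repeating the input in $\kappa$ disjoint sets of coordinates merges these into one head.

Suppose there is no clique. The student may multiply each dictionary head by an arbitrary matrix on the output side, and the data cannot forbid this. However, every linear combination of its outputs must use more than $r$ dictionary heads. We show that the random value matrices turn this property into about $tr$ independent directions. Along each direction, the learned function determines about $d^2$ random entries of the query–key matrices.

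By Warren's bound on sign patterns, a network with $H'$ heads can determine only $O(H'd^2)$ such entries. Hence $H'$ must be about $tr$. The count is unaffected by exchanging keys and values or by using very large weights.

Up to factors $d^{\eta}$, we take $N\approx r\approx ud$. Each of the $tNu$ rows of the dictionary's value matrices needs its own entry of the Gram matrix as an address. This requires $tu^2\lesssim d$. Maximizing $tr\approx tud$ subject to this constraint, $t\le H$ and $tu\le s$ gives (1). The full proof is in Appendix A.

## 3 Application to Softmax Attention

A softmax layer computes $\sum_hV_hZ\,\mathrm{softmax}(Z^\top Q_hz_n)$. On small tokens arranged in opposite pairs, its dependence on the context is close to that of linear attention. The lower bound therefore transfers.

**Corollary 3.1.** *Assume the Hypothesis, and fix $s,H,\eta$ and an integer $c\ge0$. There is a constant $C$ for which no randomized polynomial-time algorithm solves the following problem with probability $2/3$. The input is a dataset with entries in $[-1,1]$, on which some $H$-head softmax layer with weights in $[-1,1]$ has mean squared error at most $d^{-C}$. The output must be a softmax layer with at most $H'$ heads, as in (1), weights in $[-d^c,d^c]$, and mean squared error at most $2d^{-C}$.*

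The proof is in Appendix C.

## 4 Related Work

### 4.1 Learning attention

The closest work is Yau et al. (2025), whose model and upper bound we use. Chen and Li (2024) give algorithms for multi-head softmax attention on structured inputs, and lower bounds when the teacher has many heads. Bhattamishra et al. (2026) learn a softmax head from queries.

Hsu and Xu (2026) and Rajaraman et al. (2026) bound the number of heads needed to *represent* given functions. In our setting a small representation exists, and the extra heads are needed only to find a good fit. Henry et al. (2025) describe the parameter symmetries of linear attention, including the exchange of keys and values in a rank-one head.

### 4.2 Hardness of learning with small hypotheses

That a larger hypothesis class can make learning tractable goes back to Pitt and Valiant (1988). For neural networks, see Blum and Rivest (1992) and Livni et al. (2014). Strong lower bounds on hypothesis size are known for automata (Pitt and Warmuth, 1993) and DNF formulas (Alekhnovich et al., 2008). We know of no earlier computational lower bound on the number of attention heads that matches an efficient algorithm in the exponent.

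Inapproximability of sparse solutions was studied by Arora et al. (1997), Amaldi and Kann (1998), Foster et al. (2015) and Lin et al. (2026). Gao (2026) discusses recent polynomial-factor hardness over finite fields. Guruswami et al. (2026) study rank minimization under a rank-one promise.

Our proof of Lemma 2.5 combines the classical product amplification of such gaps with the expander sketches of Berinde et al. (2008). We claim no priority for that lemma. Our contribution is the passage from sparsity to a superlinear number of heads. Its counting step combines Warren's theorem with Odlyzko's (1988) idea of solving for some coordinates of a random vector in terms of the others.

## 5 Conclusion and Limitations

Under a standard complexity hypothesis, the overparameterization that makes linear attention convex is also necessary for efficient learning, up to a factor $d^\eta$, whenever $H\ge s^2/d$.

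The exponent remains open for smaller $H$. In particular, for one head and $d$ outputs we show only that it lies between $3/2$ and $2$. The hard distributions are worst-case, and the required accuracy is a small inverse polynomial that we have not optimized. The theorem concerns learners that output one attention layer, and does not bound the size of deeper students.

## Appendix A: Proof of the Main Theorem

We write $\sigma_\rho(X)$ for the $\rho$-th largest singular value of $X$. Unmarked vector norms are Euclidean.

### A.1 Two tools

**Lemma A.1 (Column selection).** *Let $X$ have $n$ columns.*

*(i) If $\sigma_\rho(X)>0$, some $\rho$ columns form a matrix whose least singular value is at least $\sigma_\rho(X)/n$.*

*(ii) There is a set of fewer than $\rho$ columns whose span is within distance $\rho\,\sigma_\rho(X)$ of every column.*

*Proof.* We use the standard maximum-volume argument. Among the columns of a matrix, choose a basis of its column space that has maximum volume. By Cramer's rule, every column is a combination of this basis with coefficients in $[-1,1]$.

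For (i), apply this to the projection $X'$ of $X$ onto its top $\rho$ left singular vectors. Then $X'=X'_IC$ with $\|C\|_{\rm op}\le n$, so $\sigma_\rho(X)\le n\sigma_\rho(X'_I)\le n\sigma_\rho(X_I)$.

For (ii), apply it to the best approximation of $X$ of rank less than $\rho$. Each column of that approximation is within $\sigma_\rho(X)$ of the corresponding column of $X$. The triangle inequality finishes the proof. ∎

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995). If $m\ge P$, then $m$ polynomials of degree at most $D\ge1$ in $P$ real variables take at most $(8eDm/P)^P$ sign vectors in $\{-1,0,1\}^m$. Together with the trivial bound $3^m$, this gives the bound $(8eDm)^P$ for every $m\ge1$.

**Lemma A.2 (Few parameters determine few random numbers).** *Let $d\ge100$, $\Lambda=d^5$ and $\rho\le n\le d^4$. Let $E(\theta)$ be a matrix with $n$ columns and let $v(\theta)$ be a vector. Suppose their entries are fixed polynomials of degree at most $2$ in $\theta\in\mathbb R^P$. If $\xi$ is uniform in $[\Lambda]^n$, then*
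$$\Pr\Big[\exists\theta:\ \|E(\theta)\xi-v(\theta)\|<\frac{\sigma_\rho(E(\theta))}{2n}\Big]\le d^{14P-\rho}.$$

*Proof.* Suppose $\theta$ witnesses the event. Choose a set $I$ of $\rho$ columns by Lemma A.1(i), and put
$$\hat\xi=(E_I^\top E_I)^{-1}E_I^\top(v-E_{I^c}\xi_{I^c}).$$
Then $\|\xi_I-\hat\xi\|\le\|E\xi-v\|/\sigma_\rho(E_I)<1/2$. So $\xi_I$ is obtained by rounding $\hat\xi$.

Now fix $I$ and $\xi_{I^c}$. By Cramer's rule, $\hat\xi_i=f_i(\theta)/f_0(\theta)$ for polynomials of degree at most $4\rho$, where $f_0=\det(E_I^\top E_I)$ is positive at the witness. The signs of the $\rho\Lambda$ polynomials $f_i-(c+\frac12)f_0$, for $i\in I$ and $c\in[\Lambda]$, determine $\xi_I$.

Hence at most $(32e\rho^2\Lambda)^P\le d^{14P}$ values of $\xi_I$ can arise. A union bound over $I$ gives probability at most $n^\rho\Lambda^{-\rho}d^{14P}\le d^{14P-\rho}$. ∎

### A.2 The dataset

**Parameters.** Fix an integer $B\ge\max\{10,28/\eta\}$, and use Lemma 2.5 with $\alpha=2B$. Add isolated vertices to the graph until $q$ is a power of two with $q\ge\max\{q_0(k),\kappa(k),2^{10}\}$. Set
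$$p=q^B,\qquad d=q^2p,\qquad \Lambda=d^5 .$$
With $s=s(d)$ and $H=H(d)$, set
$$t=\min\{H,s,p/q^9\},\qquad u=\min\Big\{\lfloor s/t\rfloor,\ \big\lfloor\sqrt{p/(q^9t)}\big\rfloor\Big\},\qquad S=tu .$$
Then $u\ge1$, and
$$S\le s,\qquad Su\le p/q^9,\qquad S\ge q^{-11}\min\{s,\sqrt{Hd}\}.\tag{2}$$
To check the last inequality, note that $t=s$ and $t=p/q^9$ each give $S\ge t\ge s/q^{11}$. If $t=H$, then $S\ge\frac12\min\{s,\sqrt{Hd/q^{11}}\}$.

Finally, set
$$r=\frac{up}{q^8},\qquad N=rq^7=\frac{up}{q},\qquad J=\frac{p}{4q^8},\qquad R=SJ=\frac{tr}{4}.$$
These are positive integers, each at most $p^2$. By (2),
$$R/q^6\ge q^{-28}\,d\min\{s,\sqrt{Hd}\}\ge H'.\tag{3}$$
Let $(M,b)$ be the output of Lemma 2.5 for this $r$.

**Dictionary.** Index the first $S$ outputs by $(g,a)\in[t]\times[u]$, and call $g$ the *group*. All other outputs will have label zero. A *cell* is a pair $\omega=(g,i)\in[t]\times[N]$. There are $Sp/q$ cells, and at most $p^2$ pairs $(\omega,a)$ with $a\in[u]$.

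By (2), we can give the cells distinct addresses $(\beta_\omega,\gamma_\omega)\in[\lfloor p/u\rfloor]\times[p]$. Identify the pairs $(\beta,a)\in[\lfloor p/u\rfloor]\times[u]$ with distinct elements of $[p]$.

For each cell, draw $V_\omega\in[\Lambda]^{u\times p}$ and $Q_\omega\in[\Lambda]^{p\times p}$ with independent uniform entries. Let $D_\omega\in\mathbb R^{u\times p}$ have row $a$ equal to $e_{(\beta_\omega,a)}^\top$. The dictionary head of $\omega$ is
$$\tilde V_\omega=\begin{bmatrix}D_\omega&V_\omega\end{bmatrix}\in\mathbb R^{u\times2p},\qquad 
\tilde Q_\omega=\begin{bmatrix}e_{\gamma_\omega}\mathbf 1^\top\\ Q_\omega\end{bmatrix}\in\mathbb R^{2p\times p}.$$

Let $E_{\omega,a}$ be the $2p\times2p$ matrix unit at position $((\beta_\omega,a),\gamma_\omega)$. For $j,m\in[p]$, let $F_{jm}$ be the matrix unit at position $(p+j,p+m)$. For every $l\in[p]$,
$$\tilde V_{\omega'}E_{\omega,a}\tilde Q_{\omega'}e_l=\mathbb 1[\omega=\omega']\,e_a,\qquad
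\tilde V_{\omega}F_{jm}\tilde Q_{\omega}e_l=Q_\omega[m,l]\,V_\omega e_j.\tag{4}$$

**Tests.** A *test* is a triple $(G,z,y)\in\mathbb R^{2p\times2p}\times\mathbb R^p\times\mathbb R^s$. We use the following three families, with all indices ranging over their possible values.

| | $G$ | $z$ | $y$ |
|---|---|---|---|
| T1 | $E_{\omega,a}$ | $e_l-e_1$ | $0$ |
| T2 | $F_{jm}-\sum_{\omega,a}V_\omega[a,j]\,Q_\omega[m,l]\,E_{\omega,a}$ | $e_l$ | $0$ |
| T3 | $\sum_iM_{\nu i}E_{(g,i),a}$ | $e_1$ | $b_\nu e_{(g,a)}$ |

Each family has at most $p^3$ tests. The entries of each $G$ have magnitude at most $\Lambda^2$.

**Tokens.** Inside $\mathbb R^d$, reserve a query block $\mathbb R^p$ and $\kappa=\kappa(k)$ *lanes*. Each lane consists of a value block $\mathbb R^{2p}$ and a key block $\mathbb R^{2p}$. These blocks are disjoint and use $(4\kappa+1)p\le d$ coordinates.

The sequence $Z(G,z)$ has one token for every lane and every $c\in[2p]$. That token holds $Ge_c$ in the lane's value block, $e_c$ in its key block, and zero elsewhere. A final token $\hat z$ holds $z$ in the query block. The length is $2\kappa p+1\le d$.

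Each test contributes the two examples $(Z(G,z),y)$ and $(Z(-G,z),-y)$. The dataset has at most $6p^3\le d^3$ examples.

In each lane, the value–key block of $ZZ^\top$ is $G$ and the key–value block is $G^\top$. Let $\hat G$ consist of these blocks, with zeros elsewhere. All remaining blocks of $ZZ^\top$ are unchanged when $G$ is negated. Therefore
$$W_\Theta(G,z):=\frac{\mathrm{MHLA}_\Theta(Z(G,z))-\mathrm{MHLA}_\Theta(Z(-G,z))}{2}=\sum_hV_h\hat GQ_h\hat z .\tag{5}$$
This expression is bilinear in $(G,z)$ and quadratic in $\Theta$.

### A.3 A clique gives a small teacher

**Lemma A.3.** *If the graph has a $k$-clique, then an MHLA with $t$ heads fits every example exactly. Its value weights are bounded by $\kappa\Lambda$ and its query–key weights by $\Lambda$.*

*Proof.* Take $x$ from Lemma 2.5(a), and assign each index $i$ in its support to a different lane.

The value matrix of head $g$ applies $x_i\tilde V_{(g,i)}$ to the value block of the lane of $i$, and writes to output group $g$. Its query–key matrix maps the query block to the key block of that lane by $\tilde Q_{(g,i)}$. All other weights are zero.

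Blocks of $ZZ^\top$ between different lanes vanish. Hence output group $g$ on $Z(G,z)$ equals
$$\sum_ix_i\tilde V_{(g,i)}G\tilde Q_{(g,i)}z,$$
which is odd in $G$. By (4), each summand vanishes on T1 and T2. On a test in T3 the output is $(Mx)_\nu e_{(g,a)}=b_\nu e_{(g,a)}$. ∎

### A.4 Without a clique, every fit needs many heads

Put $\delta=d^{-36}$. Say that $\Theta$ *passes* if $\|W_\Theta(G,z)-y\|_\infty\le\delta$ for every test.

**Lemma A.4.** *Suppose $(M,b)$ satisfies the conclusion of Lemma 2.5(b). With probability at least $0.98$ over the dictionary, no $\Theta$ with at most $R/q^6$ heads passes.*

*Proof.* Discard all but the first $S$ outputs. For each cell, let $A_\omega\in\mathbb R^{S\times u}$ have columns
$$A_\omega e_a=W_\Theta(E_{\omega,a},e_1).$$

**Step 1: every output direction uses many cells.** Call a family $(A_\omega)$ *spread* if the following holds for every unit vector $w\in\mathbb R^S$. Whenever $(g,a)$ is a coordinate of $w$ of largest magnitude, more than $r$ cells $\omega$ of group $g$ satisfy
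$$|\langle w,A_\omega e_a\rangle|\ge d^{-7}.$$

We claim that a passing $\Theta$ gives a spread family. Define $x_i=\langle w,A_{(g,i)}e_a\rangle/w_{(g,a)}$. Taking the inner product of the tests T3 with $w$ gives
$$\|Mx-b\|_\infty\le S\delta\le N^{-2}/2 .$$
Set to zero all entries of $x$ of magnitude at most $N^{-3}/2$. This changes each residual by at most $N^{-2}/2$, so more than $r$ entries must remain. For each remaining entry,
$$|\langle w,A_{(g,i)}e_a\rangle|\ge \frac{N^{-3}}{2\sqrt S}\ge d^{-7}.$$

**Step 2: random values make these cells independent.** Let $K$ be the matrix with $Sp$ rows whose column $\omega$ is $\mathrm{vec}(A_\omega V_\omega)$. We show that, with probability at least $0.99$ over $(V_\omega)$, every spread family satisfies
$$\sigma_R(K)\ge d^{-17}.\tag{6}$$

Suppose a spread family violates (6). By Lemma A.1(ii), there is a set $I$ of fewer than $R$ cells such that every column of $K$ is within $Rd^{-17}$ of the span of the columns in $I$.

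We construct disjoint sets of cells $\mathcal B_1,\dots,\mathcal B_J$, each of size at most $S$ and disjoint from $I$. Call a cell *used* if it lies in $I$ or in an earlier set. At every stage at most $R+JS=tr/2$ cells are used. Thus at least half of the groups contain fewer than $r$ used cells. Their output coordinates span a subspace $U$ of dimension at least $\lceil S/2\rceil$.

Let $X$ consist of all columns of the matrices $A_\omega$ of unused cells. Since the family is spread, $\|w^\top X\|\ge d^{-7}$ for every unit $w\in U$. Hence $\sigma_{\lceil S/2\rceil}(X)\ge d^{-7}$. The matrix $X$ has at most $d^2$ columns. By Lemma A.1(i), some $\lceil S/2\rceil$ of them form a matrix $X_\nu$ with least singular value at least $d^{-9}$. Let the next set $\mathcal B_\nu$ consist of the cells to which these columns belong.

By the choice of $I$, there are real numbers $c_{\nu\omega}$ such that, for each $\nu\in[J]$,
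$$\Big\|\sum_{\omega\in\mathcal B_\nu}A_\omega V_\omega-\sum_{\omega\in I}c_{\nu\omega}A_\omega V_\omega\Big\|_F\le SRd^{-17}.\tag{7}$$

Let $\xi$ list the $n\le d^3$ entries of all the $V_\omega$. Let $\theta$ list the entries of all the $A_\omega$ and the numbers $c_{\nu\omega}$. Stacking the matrices inside the norms in (7) gives a vector $E(\theta)\xi$. The entries of $E$ are polynomials of degree at most $2$ that depend only on the sets $I,\mathcal B_1,\dots,\mathcal B_J$. Moreover,
$$\|E(\theta)\xi\|\le R^2d^{-17}\le d^{-13}.$$

For every selected column $A_\omega e_a$, consider the $p$ columns of $E$ that multiply row $a$ of $V_\omega$. The sets $\mathcal B_\nu$ are disjoint and avoid $I$. So these columns form a block-diagonal matrix with blocks $X_\nu\otimes I_p$. With $\rho=J\lceil S/2\rceil p\ge Rp/2$, we obtain
$$\sigma_\rho(E(\theta))\ge d^{-9}.$$
Since $d^{-13}<d^{-9}/(2n)$, the event of Lemma A.2 occurs with $v=0$.

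By (2), the number of parameters is at most
$$Su\cdot\frac{Sp}{q}+JR\ \le\ \frac{Sp^2}{q^{10}}+JR\ \le\ \frac{5Rp}{q^2}=:P_0 .$$
There are at most $(J+2)^{Sp/q}\le d^{P_0}$ choices of the sets $I,\mathcal B_1,\dots,\mathcal B_J$. A union bound shows that some spread family violates (6) with probability at most $d^{15P_0-Rp/2}\le0.01$.

**Step 3: the student determines too many random numbers.** Fix $(V_\omega)$ for which Step 2 succeeds. If $\Theta$ passes, then T1, T2 and bilinearity give, for all $j,m,l\in[p]$,
$$\Big\|\sum_\omega Q_\omega[m,l]\,A_\omega V_\omega e_j-W_\Theta(F_{jm},e_l)\Big\|_\infty\le(1+p^2\Lambda^2)\delta\le d^{-24}.$$

Now let $\xi$ list the $n\le d^4$ entries of all the $Q_\omega$. Stacking these $Sp^3\le d^4$ scalar inequalities gives
$$\|(K(\Theta)\otimes I_{p^2})\,\xi-v(\Theta)\|\le d^{-22},$$
where $v(\Theta)$ lists the entries of the vectors $W_\Theta(F_{jm},e_l)$. By (5), both $K(\Theta)$ and $v(\Theta)$ are quadratic in $\Theta$. As polynomial maps, neither depends on $\xi$.

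Steps 1 and 2 give $\sigma_{Rp^2}(K\otimes I_{p^2})=\sigma_R(K)\ge d^{-17}$. Since $d^{-22}<d^{-17}/(2n)$, the event of Lemma A.2 occurs with $\rho=Rp^2$.

After padding with zero heads, $\Theta$ has a fixed number $P\le2d^2R/q^6=2Rp^2/q^2$ of parameters. Thus a passing $\Theta$ exists with probability at most $d^{28Rp^2/q^2-Rp^2}\le0.01$. ∎

### A.5 Proof of Theorem 2.4

Normalize the dataset by dividing every input by $\Lambda^2$ and every label by $\kappa\Lambda^8$. Divide the value weights by $\kappa\Lambda$ and the query–key weights by $\Lambda$. Because MHLA is cubic in its input, this divides every prediction error by $\kappa\Lambda^8\le d^{41}$.

Suppose an efficient learner with $H'$ heads exists. Run it with $\epsilon=d^{-160}$ on the uniform distribution over the normalized dataset, stopping it at its polynomial time bound. Accept if it returns at most $R/q^6$ heads and has risk at most $\epsilon$. Both conditions can be checked exactly.

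If the graph has a $k$-clique, Lemma A.3 shows that the distribution is an $(s,H)$-task. By (3), we accept with probability at least $2/3$.

Suppose the graph has no $k$-clique. A network of risk at most $\epsilon$ has error at most $d^{-78}$ on each of the at most $d^3$ examples. After undoing the normalization, its errors are at most $d^{-37}$, so it passes. By Lemmas 2.5(b) and A.4, we accept with probability at most $0.05$.

The running time is polynomial in $d=q^{B+2}$, with an exponent independent of $k$. Including the initial padding of the graph, this is a fixed-parameter algorithm for $k$-Clique. This contradicts the Hypothesis. ∎

## Appendix B: Proof of the Sparse Systems Lemma

We first obtain a sparsity gap of about $q^{1/k}$. We then multiply the system by itself repeatedly, hashing its coordinates to keep it small. Throughout, $q$ exceeds a sufficiently large computable function of $k$ and $\alpha$.

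### B.1 Hashing

Let $\Delta$ be a multiple of $4$. Call functions $h_1,\dots,h_\Delta:[U]\to[m]$ *$r$-expanding* if
$$\sum_\nu|h_\nu(T)|\ge\tfrac34\Delta|T|\qquad\text{whenever }|T|\le r .$$

**Lemma B.1.** *If $m=16rg$ and $g^{\Delta/4}\ge100U$, then independent random functions are $r$-expanding except with probability $1/99$.*

*Proof.* Fix $T$ of size $j\le r$, and reveal its $\Delta j$ hash values one at a time. Each repeats an earlier value of the same function with conditional probability at most $r/m$. Failure requires at least $\Delta j/4$ repeats, which has probability at most
$$2^{\Delta j}(r/m)^{\Delta j/4}=g^{-\Delta j/4}\le(100U)^{-j}.$$
Sum over the at most $U^j$ sets of size $j$, and then over $j\ge1$. ∎

Let $\Pi_\nu:\mathbb R^U\to\mathbb R^m$ be the linear map with $\Pi_\nu e_a=e_{h_\nu(a)}$. Define
$$\Phi x=\Delta^{-1}(\Pi_1x,\dots,\Pi_\Delta x),\qquad \psi(z)=\min\{|z|,1\}^{1/2},\qquad \Psi(x)=\sum_i\psi(x_i).$$
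Then $\|\Phi\|_{1\to1}=1$ and $\Psi(x)\le\|x\|_0$. The function $\psi$ is subadditive, and $\psi(cz)\le\sqrt c\,\psi(z)$ for $c\ge1$.

**Lemma B.2.** *Suppose the functions are $r$-expanding.*

*(i) If $|T|\le r$, there is a linear map $\Gamma:\mathbb R^{\Delta m}\to\mathbb R^T$ with $\|\Gamma\|_{1\to1}\le2$ and $\Gamma\Phi e_a=e_a$ for all $a\in T$.*

*(ii) If $\|x\|_0\le r$, then $\Psi(\Pi_\nu x)\ge\Psi(x)/2$ for some $\nu$.*

*Proof.* (i) By Hall's theorem, each $a\in T$ can be assigned $3\Delta/4$ of its coordinates $(\nu,h_\nu(a))$, with no coordinate assigned twice. Let coordinate $a$ of $\Gamma_0y$ be the sum of the entries of $y$ assigned to $a$. Then $\|\Gamma_0\|_{1\to1}\le1$. On $\mathbb R^T$ we have $\Gamma_0\Phi=\frac34I+C$ with $\|C\|_{1\to1}\le\frac14$. Take $\Gamma=(\frac34I+C)^{-1}\Gamma_0$.

(ii) We follow Berinde et al. (2008). Order the support by decreasing $|x_i|$. Let $c_i$ count the functions under which $i$ collides with an earlier index. Subadditivity within each bucket gives
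$$\sum_\nu\Psi(\Pi_\nu x)\ge\Delta\Psi(x)-2\sum_ic_i\psi(x_i).$$
Expansion shows that the first $j$ numbers $c_i$ sum to at most $\Delta j/4$. Summation by parts then gives $\sum_ic_i\psi(x_i)\le\Delta\Psi(x)/4$. ∎

### B.2 The base system

Let $L=\lceil q^{1/k}\rceil$. Apply Lemma B.1 with domain $[q]$, sparsity $2L$, $g=L$ and $\Delta=8k$. This gives a map $\Phi:\mathbb R^q\to Y=\mathbb R^{256kL^2}$. A subscript on a linear map indicates the tensor mode on which it acts.

The unknowns are a tensor $y\in Y^{\otimes k}$ and, for each $i<j$ in $[k]$, an order-$k$ tensor $x^{ij}$. Modes $i$ and $j$ of $x^{ij}$ are indexed by vertices, and its other modes lie in $Y$. Its entries are fixed to zero unless the two vertices are adjacent. The equations are
$$\Phi_i\Phi_jx^{ij}=y\quad(i<j),\qquad\text{the entries of }y\text{ sum to }1 .$$

Since $L^{2k}\le4^kq^2$, there are at most $n=q^5$ unknowns and equations. Pad with zeros and write the system as $M_0x=b_0$, where $M_0\in[-1,1]^{n\times n}$ and $b_0\in\{0,1\}^n$.

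A clique $a_1,\dots,a_k$ gives a solution $x^*$. Take $y=\bigotimes_i\Phi e_{a_i}$, and obtain $x^{ij}$ by omitting $\Phi$ in modes $i$ and $j$. This solution has entries in $[0,1]$, of which at most $\kappa_0=k^2(8k)^k$ are nonzero.

**Lemma B.3.** *Suppose the hash functions are $2L$-expanding and the graph has no $k$-clique. Put $c=k^22^k$. Then, for all $x\in\mathbb R^n$ and $\tau\in\mathbb R$,*
$$\psi(\tau)\le\sqrt{c/L}\;\Psi(x)+\sqrt{c\,\|M_0x-\tau b_0\|_1}.$$

*Proof.* Let $\tilde x$ retain the $L$ entries of $x$ of largest magnitude, and put
$$\zeta=\|x-\tilde x\|_1+\|M_0x-\tau b_0\|_1 .$$
Let $T$ be the set of vertices that index nonzero entries of the tensors $\tilde x^{ij}$. Then $|T|\le2L$. Take $\Gamma$ from Lemma B.2(i), and put $P=\Phi\Gamma$.

The tensor $y^{ij}=\Phi_i\Phi_j\tilde x^{ij}$ satisfies $\|y-y^{ij}\|_1\le\zeta$ and is fixed by $P_i$ and $P_j$. Since $\|P\|_{1\to1}\le2$, we get $\|y-P_iy\|_1\le3\zeta$ for every mode $i$. Telescoping gives
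$$\|y-P^{\otimes k}y\|_1\le3(2^k-1)\zeta .$$

The tensor $\Gamma^{\otimes k}y^{ij}$ vanishes at every tuple in $T^k$ whose $i$-th and $j$-th vertices are nonadjacent. It is within $\ell_1$-distance $2^k\zeta$ of $\Gamma^{\otimes k}y$. Every tuple contains a nonadjacent pair, because the graph has no loops and no $k$-clique. Therefore
$$\|P^{\otimes k}y\|_1\le\|\Gamma^{\otimes k}y\|_1\le\binom k2 2^k\zeta .$$
The normalization equation gives $|\tau|\le\|y\|_1+\zeta$. Combining these bounds yields $|\tau|\le c\zeta$.

By subadditivity, it remains to show that $\psi(\|x-\tilde x\|_1)\le\Psi(x)/\sqrt L$. Let $z$ be the $(L+1)$-st largest magnitude of an entry of $x$. If $z\ge1$, then $\Psi(x)\ge L$ and the claim is immediate. Otherwise $L\sqrt z\le\Psi(x)$, and so $\|x-\tilde x\|_1\le\sqrt z\,\Psi(x)\le\Psi(x)^2/L$. ∎

### B.3 Proof of Lemma 2.5

Let $\Omega=[16rq]$, $\Delta'=4(\alpha+8)$ and $D=3k(\alpha+1)$. Draw $\Delta'$ random functions from $\Omega\times[n]$ to $\Omega$. By Lemma B.1 with $g=q$, they are $r$-expanding except with probability $1/99$. From now on, $\Pi_\nu$ refers to these functions.

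For every string $\pi$ over $[\Delta']$ of length less than $D$, introduce unknowns $x^\pi=(x^\pi_o)_{o\in\Omega}$ with $x^\pi_o\in\mathbb R^n$. Define vectors in $\mathbb R^\Omega$ by
$$\tau^\varnothing=e_1,\qquad \tau^{\pi\nu}=\Pi_\nu x^\pi .$$
These are abbreviations, not new unknowns. Impose the equations
$$M_0x^\pi_o=\tau^\pi_o\,b_0\qquad(|\pi|<D,\ o\in\Omega).$$
There are at most $(\Delta')^D\cdot16rq\cdot q^5\le N$ unknowns and equations. Moving all unknowns to the left and padding with zeros gives $M\in[-1,1]^{N\times N}$ and $b\in\{0,1\}^N$.

**(a)** Given a clique, set $x^\pi_o=\tau^\pi_ox^*$ recursively. By induction, both $\|x^\pi\|_0$ and $\|x^\pi\|_1$ are at most $\kappa_0^{|\pi|+1}$. So $\kappa=(\Delta'\kappa_0)^D$ suffices.

**(b)** Suppose there is no clique. Both hash families expand with probability at least $1-2/99>0.97$. Assume that they do, and that some $x$ has $\|x\|_0\le r$ and $\|Mx-b\|_\infty\le N^{-2}$.

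Summing Lemma B.3 over $o\in\Omega$ gives
$$\Psi(\tau^\pi)\le\sqrt{c/L}\;\Psi(x^\pi)+\frac{16rq\sqrt{cn}}{N}\le\sqrt{c/L}\;\Psi(x^\pi)+\frac12 .$$
If $\Psi(\tau^\pi)\ge1$, Lemma B.2(ii) therefore gives a $\nu$ with
$$\Psi(\tau^{\pi\nu})\ge\tfrac14\sqrt{L/c}\;\Psi(\tau^\pi)\ge q^{1/(3k)}\,\Psi(\tau^\pi).$$

Starting from $\Psi(\tau^\varnothing)=1$, we reach a string $\pi$ of length $D$ with $\Psi(\tau^\pi)\ge q^{\alpha+1}>r$. But $\tau^\pi$ is the hash of an $r$-sparse vector, so $\Psi(\tau^\pi)\le r$. This is a contradiction. ∎

## Appendix C: Proof of the Softmax Corollary

Put $\lambda=d^{-(2c+90)}$ and $C=8(2c+90)$, so that $d^{-C}=\lambda^8$. Write each normalized input from Section A.5 as $[Z_0,\hat z]$. Replace it by $\lambda[Z_0,-Z_0,\hat z]$, which has $n'=4\kappa p+1\le d$ tokens. Multiply its label by $2\lambda^3/n'$.

Consider a softmax layer with at most $d^2$ heads and weights bounded by $d^c$. The scores $a_i$ of a head have magnitude at most $\lambda^2d^{c+2}$. Its attention weights are therefore
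$$\frac{1+a_i-\bar a+O(\lambda^4d^{2c+4})}{n'},$$
where $\bar a$ is the mean score. The tokens sum to $\lambda\hat z$, so head $h$ has mean score $\bar a_h=\lambda^2\hat z^\top Q_h\hat z/n'$. Up to an error $O(\lambda^5d^{3c+7})$ in each coordinate, the output is
$$\frac1{n'}\sum_hV_h\Big(\lambda(1-\bar a_h)\hat z+\lambda^3\big(2Z_0Z_0^\top+\hat z\hat z^\top\big)Q_h\hat z\Big).\tag{8}$$

If there is a clique, use the normalized weights of Lemma A.3. They satisfy $V_h\hat z=0$, so (8) equals the label. The mean squared error is $O(\lambda^{10}d^{15})\le\lambda^8$, and the promise holds.

Conversely, suppose softmax weights $\Theta$ as in the corollary have mean squared error at most $2\lambda^8$. The error on each example is then $O(d^{3/2}\lambda^4)$. In (8), only $Z_0Z_0^\top$ depends on the sign of $G$. Take half the difference of the two examples of a test, and divide by $2\lambda^3/n'$. This shows that the same weights, read as linear attention, satisfy each normalized test with error
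$$O(\lambda d^{5/2}+\lambda^2d^{3c+8})\le d^{-78}.$$
After undoing the normalization, they pass.

We can therefore run the supposed softmax algorithm, undo the normalization of its weights, and accept exactly when they have at most $R/q^6$ heads and pass. As in Section A.5, this decides $k$-Clique in randomized fixed-parameter time, contradicting the Hypothesis. ∎
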